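\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}

\begin{document}

\title{Using a data compressor for classification and homogeneity testing of arbitrary stationary ergodic sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A text is expected to compress better after a sample of its own source than after a sample of another source. Ryabko, Guskov and Selivanova stated that, on average, the gain is linear for independent samples of finite-memory sources and long training sequences. We construct a universal code for which the gain is linear for all stationary ergodic sources. Its exact asymptotics hold with probability 1, under any dependence between the samples, and the code retains the optimal leading redundancy term for Markov sources of every order. We also show that no sequential universal code has this property, and that the coefficient cannot be the Kullback--Leibler rate.
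\end{abstract}

\textbf{keywords:} data compression, universal code, stationary ergodic source, classification, homogeneity test.

\section{Introduction}

Universal codes were invented to store texts of unknown statistics in few bits, and they have since become a tool of statistical inference \cite{book}. One of their most popular uses is the following. Let the words $x$ and $w$ come from one source and the word $y$ from another. Append $w$ to $x$ and to $y$, and see by how much each compressed file grows. One expects the smaller growth after $x$, and this should reveal the origin of $w$. Authors and languages are recognized in this way \cite{KPK,BCL}; see \cite{survey} for a recent review.

Ryabko, Guskov and Selivanova \cite{RGS} treated this method as a problem of mathematical statistics. Their main theorem concerns independent samples of finite-memory sources. It states that, for any universal code, the expected difference between the two growths is at least $\lambda|w|+o(|w|)$, $\lambda>0$, once $x$ and $y$ exceed a length that depends on $|w|$. The proof uses the convergence of the conditional probabilities of the code to those of the source. This does not follow from universality, and we show below that the statement fails for every sequential universal code. So the code has to be chosen, even in the finite-memory case.

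Several related results are known. The paper \cite{Pug} describes, heuristically and numerically, how the effect fades for a Lempel--Ziv compressor when $w$ is long. Consistent estimators of the Kullback--Leibler rate, derived from compression algorithms, were given for Markov sources in \cite{ZM,CKV}. Barnfield, Grondin, Pozzoli and Raqu\'epas \cite{B1,B2} extended this approach to independent samples of certain decoupled and hidden Markov sources. For arbitrary stationary ergodic sources, D.~Ryabko and B.~Ryabko \cite{RR} solved the classification problem, with no restriction on the lengths, by comparing word frequencies directly. Their result does not involve a code. To our knowledge, no code was known for which compression of the combined texts distinguishes all stationary ergodic sources.

In this paper we construct such a code and find the exact asymptotics of its gain. Compared with \cite{RGS}, finite memory and independence are not assumed, the result holds with probability 1, and the training words need only be as long as $w$. Up to an additive constant, the code meets the same redundancy bound for Markov sources as the classical twice-universal code. Classifiers that estimate the Kullback--Leibler rate cannot reach this generality: we prove that each of them fails on some ergodic source. Finally, we give a valid form of the theorem of \cite{RGS} for arbitrary sequential codes. Our code is designed for the purpose, and we make no claim that existing archivers share its properties.

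\section{Definitions and problem formulations}

Let $A$ be a finite alphabet containing the letters $0$ and $1$. Logarithms are binary, $a_+=\max(a,0)$, and $|u|$ is the length of a word $u$. A code $\varphi$ is a family of prefix-free encodings $A^n\to\{0,1\}^*$, $n\ge1$. It is \emph{universal} if, for each stationary ergodic source $\mu$, the ratio $|\varphi(z_1\dots z_n)|/n$ tends to the limit entropy $h(\mu)$ with probability 1 and in the mean. It is \emph{sequential} if there are a probability measure $\pi$ on $A^\infty$ and a constant $C_\varphi$ such that $\bigl||\varphi(u)|+\log\pi(u)\bigr|\le C_\varphi$ for all $u$. Arithmetic coding driven by any predictor is of this kind.

As in \cite{RGS}, we write $|\varphi(v/u)|=|\varphi(uv)|-|\varphi(u)|$. For a function $F$ on words put
\[
J_F(u,v)=F(uv)-F(u)-F(v),
\]
and write $J_\varphi$ when $F(u)=|\varphi(u)|$.

The sequences $\dots x_{-1}x_0$ and $w_1w_2\dots$ are generated by a source $\mu$, and $\dots y_{-1}y_0$ by a source $\nu$. Put $x^t=x_{1-t}\dots x_0$, $y^k=y_{1-k}\dots y_0$ and $w^m=w_1\dots w_m$. Thus training words grow to the left, as in Theorem~1 of \cite{RGS}. The gain is
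\begin{equation}\label{delta}
\Delta_{t,k,m}=|\varphi(w^m/y^k)|-|\varphi(w^m/x^t)|=J_\varphi(y^k,w^m)-J_\varphi(x^t,w^m).
\end{equation}
We measure the difference between the sources by a variant of the distributional distance used in \cite{RR}:
\[
\lambda(\mu,\nu)=\sum_B c_B\,\bigl(\mu(B)-\nu(B)\bigr)_+^3,\qquad c_B=(2|A|)^{-|B|}.
\]
Here $B$ runs over all nonempty words, so $\sum_Bc_B=1$. If $\mu\ne\nu$, then $\mu(B)>\nu(B)$ for some $B$. Hence $\lambda(\mu,\nu)>0$ exactly when $\mu\neq\nu$.

We consider the following problems:

i) to find a universal code whose gain is linear for all distinct stationary ergodic $\mu$ and $\nu$;

ii) to determine the sample lengths for which this code classifies consistently;

iii) to determine what sequential codes and estimators of the Kullback--Leibler rate can achieve.

\section{The main theorems}

\begin{theorem}\label{main}
There is a universal code $\varphi$ with the following properties.

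i) Let $\mu$ and $\nu$ be any stationary ergodic sources, and let the joint distribution of the three sequences be arbitrary. Then, with probability 1 and in the mean,
\begin{equation}\label{law}
\frac{k+m}{km}\,J_\varphi(y^k,w^m)\to\lambda(\mu,\nu)\qquad\text{as }\min(k,m)\to\infty .
\end{equation}
Consequently, as $\min(t,k,m)\to\infty$,
\begin{equation}\label{gain}
\Delta_{t,k,m}=\bigl(\lambda(\mu,\nu)+o(1)\bigr)\frac{km}{k+m}+o\bigl(\min(t,m)\bigr).
\end{equation}
In particular, $\Delta_{t,k,m}\ge\frac12\lambda(\mu,\nu)\,m+o(m)$ uniformly in $t,k\ge m$, both with probability 1 and in expectation.

ii) For every $M\ge0$ and every stationary ergodic source $\mu$ of memory $M$,
\[
E_\mu|\varphi(z_1\dots z_n)|\le n\,h(\mu)+\tfrac12|A|^M(|A|-1)\log n+O(1).
\]
\end{theorem}

The code is described in Appendix~1 and all proofs are in Appendix~2. Here we explain the statement. No relation between $k$ and $m$ is required in (\ref{law}). The coefficient of $\log n$ in ii) cannot be lowered, except on a null set of transition probabilities \cite{Ris}.

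The main difficulty is that universality controls $J_\varphi(x^t,w^m)$ at best to within $o(t+m)$, which may be far larger than the gain. We therefore first build a code that is additive up to $o(\min(k,m))$ on samples of any two ergodic sources, and yet compresses as well as the twice-universal code. It uses blocks that become shorter towards both ends of the word. We then add a term that responds to a change of word frequencies inside the word. This term produces the limit in (\ref{law}), although the encoder does not know where the samples meet. On a single Markov sample it costs $O(1)$ bits on average.

{\it Method of classification.} Let there be training words $y^{(1)},\dots,y^{(r)}$, $r\ge2$, of lengths $k_1,\dots,k_r$, generated by distinct sources $\nu_1,\dots,\nu_r$. One of these sources generates $w^m$. The rule studied in \cite{RGS} chooses the index
\begin{equation}\label{rule}
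\arg\min_i|\varphi(w^m/y^{(i)})| .
\end{equation}
Let all the lengths be given functions of $n$ that tend to infinity, and put $s_i=\min(k_i,m)$.

\begin{theorem}\label{class}
Let $\varphi$ be the code of Theorem~\ref{main}, or any code satisfying (\ref{law}) with a finite nonnegative function $\lambda$ that vanishes exactly when $\mu=\nu$.

i) If $\max_is_i/\min_is_i$ is bounded, then, for all distinct stationary ergodic sources and any dependence between the samples, the rule (\ref{rule}) is correct for all large $n$ with probability 1.

ii) If this ratio is unbounded, then there are distinct stationary ergodic sources for which, with independent samples, the upper limit of the probability of error equals 1.
\end{theorem}

Theorem~3 of \cite{RGS} assumes finite memory and $m/\min_ik_i\to0$. Part i) covers all $k_i\ge m$. It also covers an arbitrarily long $w^m$ when the training lengths are comparable.

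{\it The homogeneity test.} Let there be two sets of $q+1$ words of length $n$, all independent, each set generated by a stationary ergodic source. Use one word of each set for training, and classify the other $2q$ words by (\ref{rule}), resolving ties in favour of the first set. Reject homogeneity if every word is assigned to its own set. If the sources coincide, the decisions are i.i.d.\ given the training words, so the Type~I error is at most $\max_{0\le a\le1}a^q(1-a)^q=4^{-q}$. If they differ, the Type~II error tends to 0 as $n\to\infty$ by Theorem~\ref{class}. In contrast to Theorem~2 of \cite{RGS}, the number of words is fixed and the memory is arbitrary.

{\it Sequential codes.} For a sequential code with measure $\pi$, define the redundancy incurred on $m$ letters that follow $k$ letters of the same sample:
\[
\rho_{k,m}(\nu)=-E_\nu\log\pi(z_{k+1}\dots z_{k+m}\mid z_1\dots z_k)-m\,h(\nu).
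\]

\begin{theorem}\label{seq}
Let $\varphi$ be any sequential universal code, and let the three sequences be independent.

i) Let $\nu$ be the uniform i.i.d.\ source, and let $\mu$ be the Markov chain with $\mu(0|0)=\mu(1|0)=1/2$ and $\mu(0|1)=1$. Then $\liminf_{t\to\infty}E\Delta_{t,t,m}=-\infty$ for every $m\ge1$.

ii) Let $\mu$ and $\nu$ be stationary ergodic, and suppose that $\mu(uv)\ge c\,\mu(u)\mu(v)$ for some $c>0$ and all words $u,v$. Then, for all $t,k,m$,
\[
E\Delta_{t,k,m}\ge E\min\Bigl\{\log\frac{\mu(w^m)}{\nu(w^m)},\ \log\frac1{\rho_{k,m}(\nu)}\Bigr\}-\frac{\rho_{t,m}(\mu)}{c}-C,
\]
where $C$ depends only on $c$ and $C_\varphi$. For fixed $m$, both redundancies tend to 0 along a set of training lengths of density 1.
\end{theorem}

By i), the code of Theorem~\ref{main} cannot be made sequential. The hypothesis of ii) holds for finite-memory sources with positive transition probabilities. For such sources, and for long training words with lengths in the set of density 1, it gives $E\Delta_{t,k,m}\ge m\bar D(\mu\|\nu)-O(1)$. Here $\bar D$ is the Kullback--Leibler rate, which is the coefficient arising in \cite{RGS}. Exceptional lengths occur even for i.i.d.\ sources. Indeed, the measure $R$ of Appendix~1, restarted after positions $1,2,4,\dots$, gives a code that is universal by (\ref{KT}), and for it $|\Delta_{t,t,m}|\le2$ whenever $t$ is a power of two.

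Our last theorem shows that $\bar D$ cannot replace $\lambda$ in Theorem~\ref{main}.

\begin{theorem}\label{KL}
Let $k$ and $m$ be functions of $n$, and let $H_n$ be real functions on $A^k\times A^m$. Suppose that, for independent samples of any finite-memory sources with positive transition probabilities,
\[
H_n(y^k,w^m)-H_n(x^k,w^m)\to\bar D(\mu\|\nu)\quad\text{in probability}.
\]
Let $\nu$ be the uniform i.i.d.\ source. Then there is a stationary ergodic $\mu\ne\nu$ such that, for independent samples,
\[
\limsup_{n\to\infty}\Pr\{H_n(y^k,w^m)<H_n(x^k,w^m)\}=1 .
\]
\end{theorem}

This applies to $H_n(u,v)=|\varphi(v/u)|/|v|$ for any code whose gain per letter tends to $\bar D$. It also applies to the Ziv--Merhav estimator, which satisfies the hypothesis by \cite{ZM,B1}.

\section{Appendix 1}

{\it Known facts.} If $\sum_{u\in A^n}2^{-F(u)}\le1$ (the Kraft inequality), then any integers not smaller than the numbers $F(u)$ are the lengths of a prefix-free code. For every code and every stationary ergodic $\mu$, we have $\liminf|\varphi(z_1\dots z_n)|/n\ge h(\mu)$ with probability 1; this is Barron's theorem, see \cite{Shi}. The conditional entropies $h_M(\mu)$ of order $M$ decrease to $h(\mu)$. We write $\mu_m$ for the distribution of $m$ consecutive letters and $D$ for the Kullback--Leibler divergence, so that $\bar D(\mu\|\nu)=\lim D(\mu_m\|\nu_m)/m$.

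For a table $\theta$ of transition probabilities of order $M$ and $u\in A^n$, put
\[
\theta(u)=|A|^{-\min(M,n)}\prod_{M<i\le n}\theta(u_i|u_{i-M}\dots u_{i-1}).
\]
Let $W_M$ be the product of Dirichlet$(\frac12,\dots,\frac12)$ distributions on the rows of $\theta$, and let $R_M(u)=\int\theta(u)\,dW_M(\theta)$. The Krichevsky--Trofimov bound \cite{KT,CS} states that, for all $\theta$ and $u\in A^n$,
\begin{equation}\label{KT}
-\log R_M(u)\le-\log\theta(u)+\tfrac12|A|^M(|A|-1)\log n+O_M(1).
\end{equation}
Constants implied by $O_M$ depend only on $M$ and $|A|$. The mixture $R=\sum_{M\ge0}2^{-M-1}R_M$ is the twice-universal measure of B.~Ryabko \cite{twice}.

With the topology of convergence of word probabilities, the stationary sources form a compact convex metrizable space without isolated points. By Parthasarathy's theorem \cite{Par}, the ergodic sources form a dense $G_\delta$ subset of it, and the periodic sources are dense. (A periodic source is uniform on the shifts of one periodic sequence.)

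{\it The code.} The construction has four steps. Dyadic partitions are a familiar device for coding sources that change \cite{PTW}. The quantity $S$ below is an excess code length in the sense of D\k{e}bowski \cite{Deb}, and $P$ and $Q$ are Page's cumulative sum statistics \cite{Page}.

{\it Step 1: words of length $2^p$.} For a letter $a$ put $K(a)=\kappa=1+\log|A|$. For $|v|=|v'|=2^{p-1}$ put
\[
K(vv')=\min\{2-\log R(vv'),\ K(v)+K(v')\},\qquad S(vv')=K(v)+K(v')-K(vv').
\]
Since $\frac14+(\frac12)^2=\frac12$, induction gives
\begin{equation}\label{K}
\sum_{|v|=2^p}2^{-K(v)}\le\tfrac12,\qquad 0\le K(v)\le\kappa|v|,\qquad 0\le S(v)\le\kappa|v| .
\end{equation}

{\it Step 2: a random partition.} Write the word $u$ on an interval $U$ of $n$ integers, and let $u_I$ be its part on a subinterval $I$. An interval of $2^p$ integers is said to have \emph{level} $p$. For $I\subset U$, the \emph{depth} $d_U(I)$ is the smaller of the numbers of points of $U$ to the left and to the right of $I$.

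Choose $\sigma$ uniformly in $\{1,\dots,2^n\}$ and, independently, $\zeta$ uniformly in $[1,2]$. An interval of level $p\le n$ is a \emph{grid interval} if its left end is congruent to $\sigma$ modulo $2^p$. A grid interval $I\subset U$ is \emph{active} if $p=0$ or $d_U(I)\ge\zeta4^p$. Both halves of an active interval are active. The maximal active intervals partition $U$, and we call them \emph{blocks}. A given interval of level $p\ge1$ is active with probability $2^{-p}\omega_U(I)$, where
\[
\omega_U(I)=\min\{1,(4^{-p}d_U(I)-1)_+\}\ \text{ if }I\subset U,\qquad\omega_U(I)=0\ \text{ otherwise}.
\]
The grid parent of a block of level $p$ is not active. So the block lies among the first or the last $2\cdot4^{p+1}+2^{p+1}\le10\cdot4^p$ points of $U$. Hence
\begin{equation}\label{count}
\text{there are at most }\min(20\cdot2^p,\ n2^{-p})\text{ blocks of level }p .
\end{equation}
We only use averages over $\sigma$ and $\zeta$, so the code will be deterministic.

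{\it Step 3: sharing parameters between the blocks.} Let $\theta$ be a table of order $M$ with positive entries, and let $I$ be an active interval of level $p$. If $p\le M$, put $K_\theta(I)=K(u_I)$. If $p>M$, then at least $M$ letters of $u$ precede $I$. In this case let $K_\theta(I)$ be the point of the segment $[K(u_I)-p^2,\,K(u_I)+p^2]$ nearest to
\[
\ell_\theta(I)=-\sum_{i\in I}\log\theta(u_i|u_{i-M}\dots u_{i-1}).
\]
Define
\begin{equation}\label{L}
L_\theta(u)=E_{\sigma,\zeta}\sum_{\text{blocks }I}K_\theta(I),\qquad
L(u)=40-\log\sum_{M\ge0}2^{-M-1}\int2^{-L_\theta(u)}\,dW_M(\theta).
\end{equation}
Let $L_*(u)$ be defined like $L_\theta(u)$, with $K(u_I)$ in place of $K_\theta(I)$. None of these values changes when $U$ is translated.

{\it Step 4: the response to a change.} Fix a word $B$ and $\tau\in[0,1]$. For $1\le i\le n$, put $\xi_i=1-\tau$ if an occurrence of $B$ contained in $u$ starts at position $i$, and $\xi_i=-\tau$ otherwise. With $T_j=\xi_1+\dots+\xi_j$ and $T_0=0$, define
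\[
P=\max_{0\le j\le n}(-T_j),\qquad Q=\max_{0\le j\le n}(T_n-T_j)=P+T_n,\qquad g_{B,\tau}(u)=\frac{PQ}{n},
\]
\[
G(u)=6\sum_Bc_B\int_0^1g_{B,\tau}(u)\,d\tau .
\]
Note that $0\le P,Q\le n$. Finally, let $|\varphi(u)|$ be an integer such that
\begin{equation}\label{code}
L(u)+G(u)\le|\varphi(u)|\le L(u)+G(u)+2 .
\end{equation}
Claim~\ref{c1} shows that a code with these lengths exists.

\section{Appendix 2: proofs}

{\it Proof of Theorem~\ref{main}.} We need four claims, two about $L$ and two about $G$.

\begin{claim}\label{c1}
The function $L$ satisfies the Kraft inequality, and $L(u)\le-\log R_M(u)+O_M(1)$ for all $M$ and all words $u$.
\end{claim}

{\it Proof of the claim.} Fix $\theta$ of order $M$ and a partition. For a block of level $p>M$ we have $K_\theta(I)\ge\min\{\ell_\theta(I),K(u_I)+p^2\}$. So, whatever letters precede $I$,
\[
\sum_{u_I}2^{-K_\theta(I)}\le1+2^{-p^2}.
\]
For $p\le M$ this sum is at most $1/2$. Summing over the blocks from the last to the first and using (\ref{count}), we obtain
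\[
\sum_{u\in A^n}2^{-\sum_IK_\theta(I)}\le\prod_{p\ge1}(1+2^{-p^2})^{20\cdot2^p}\le e^{26}<2^{40}.
\]
By Jensen's inequality $\sum_u2^{-L_\theta(u)}\le2^{40}$, and (\ref{L}) gives the Kraft inequality.

For a block of level $p>M$, the bound (\ref{KT}) yields
\[
K(u_I)\le2-\log R(u_I)\le\ell_\theta(I)+O_M(p).
\]
Thus there is $p_M>M$, independent of $\theta$ and $u$, such that $K(u_I)-p^2\le\ell_\theta(I)$ for $p\ge p_M$. For these blocks $K_\theta(I)\le\ell_\theta(I)$, so together they contribute at most $-\log\theta(u)$. The other blocks contribute $O_M(1)$ by (\ref{K}) and (\ref{count}). Hence $L_\theta(u)\le-\log\theta(u)+O_M(1)$, and substitution in (\ref{L}) proves the claim.

\begin{claim}\label{c2}
With probability 1, $J_L(y^k,w^m)/s\to0$ as $s=\min(k,m)\to\infty$. Moreover, $|J_L(y^k,w^m)|/s$ is bounded by an integrable random variable that does not depend on $k$ and $m$.
\end{claim}

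{\it Proof of the claim.} Let $z=\dots y_{-1}y_0w_1w_2\dots$, and put $Y=\{1-k,\dots,0\}$, $V=\{1,\dots,m\}$, $U=Y\cup V$. Fix $\theta$. Using the letters of $z$, the formulas of Step~3 define $K_\theta(I)$ for every interval $I$ of any level. If $I$ is active in $Y$, $V$ or $U$, this is the value used for the corresponding word, because the required preceding letters belong to that word.

If $I$ has level $p\ge1$ and halves $I',I''$, put $S_\theta(I)=K_\theta(I')+K_\theta(I'')-K_\theta(I)$. Then $|S_\theta(I)|\le S(z_I)+3p^2$. Telescoping inside each block shows that the sum of $K_\theta$ over the blocks equals $\kappa|U|$ minus the sum of $S_\theta$ over the active intervals of positive level. Therefore
\begin{equation}\label{tele}
L_\theta(z_U)=\kappa|U|-\sum_{p\ge1}2^{-p}\sum_{|I|=2^p}\omega_U(I)S_\theta(I).
\end{equation}
The same holds for $Y$ and $V$. With $\Omega=\omega_U-\omega_Y-\omega_V$, we get
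\[
J_{L_\theta}(y^k,w^m)=-\sum_{p\ge1}2^{-p}\sum_{|I|=2^p}\Omega(I)S_\theta(I).
\]

We show that
\begin{equation}\label{Om}
0\le\Omega(I)\le\min(1,s4^{-p}).
\end{equation}
If $I\subset Y$, then $0\le d_U(I)-d_Y(I)\le m$ and $d_U(I)\le k$. So the depth increases by at most $s$, which gives (\ref{Om}). The case $I\subset V$ is symmetric. If $I\subset U$ contains both 0 and 1, then $\Omega(I)=\omega_U(I)$ and $d_U(I)\le s$. For all other intervals $\Omega(I)=0$.

Furthermore, if $I\subset Y$ has at least $2\cdot4^p$ points of $Y$ to its right, then $\omega_U(I)$ and $\omega_Y(I)$ are the same function of the number of points to its left. In that case $\Omega(I)=0$, and symmetrically for $V$. So at level $p$ only three families of intervals matter:
\begin{itemize}
\item the family $\mathcal N_p^-$ of the $2\cdot4^p$ rightmost intervals in $(-\infty,0]$;
\item the family $\mathcal N_p^+$ of the $2\cdot4^p$ leftmost intervals in $[1,\infty)$;
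\item the fewer than $2^p$ intervals containing 0 and 1, for which we use $S\le\kappa2^p$.
\end{itemize}
Together they have at most $5\cdot4^p$ members. It follows that
\begin{equation}\label{Jth}
|J_{L_\theta}(y^k,w^m)|\le\alpha(s):=\sum_{p\ge1}\min(4^p,s)\,Z_p,
\end{equation}
where
\[
Z_p=Z_p^-+Z_p^++(\kappa+15p^2)2^{-p},\qquad Z_p^\pm=8^{-p}\sum_{I\in\mathcal N_p^\pm}S(z_I).
\]
These variables do not depend on $k$, $m$ or $\theta$.

The variable $Z_p^-$ is nonnegative and depends on $y$ alone. Put $\kappa_p=2^{-p}E\,K(y_{1-2^p}\dots y_0)\ge0$. By stationarity and the definition of $S$,
\[
EZ_p^-=2(\kappa_{p-1}-\kappa_p),\qquad\text{so}\qquad E\sum_{p\ge1}Z_p^-\le2\kappa .
\]
The same bound holds for $Z_p^+$, which depends on $w$ alone. Thus $\sum_pZ_p$ is integrable under any joint distribution. We have $\alpha(s)/s\le\sum_pZ_p$, and $\alpha(s)/s\to0$ whenever this series converges.

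It remains to pass from $L_\theta$ to $L$. By (\ref{count}), for every $\theta$ and every word $u$ of length $n$,
\[
|L_\theta(u)-L_*(u)|\le\beta(n):=\sum_{p\ge1}p^22^{-p}\min(20\cdot4^p,n)=o(n).
\]
The mixing measure in (\ref{L}) has total mass 1, so $|L(u)-40-L_*(u)|\le\beta(n)$ as well. Hence $|L_\theta(u)-L(u)|\le40+2\beta(n)$.

Suppose that $m\le k$. Applying the last bound to $w^m$ and using (\ref{Jth}), we find that, for all $\theta$,
\[
|L_\theta(y^kw^m)-L_\theta(y^k)-L(w^m)|\le\alpha(s)+2\beta(s)+40 .
\]
Neither $L(w^m)$ nor the right side depends on $\theta$. So (\ref{L}) gives $|J_L(y^k,w^m)|\le\alpha(s)+2\beta(s)+40$. If $k<m$, exchange the roles of the two words. This proves the claim.

\begin{claim}\label{c3}
Put $e=km/(k+m)$. Then $|J_G(y^k,w^m)|\le48e$, and with probability 1, $J_G(y^k,w^m)/e\to\lambda(\mu,\nu)$ as $s=\min(k,m)\to\infty$.
\end{claim}

{\it Proof of the claim.} Note that $s/2\le e\le s$. By the ergodic theorem we may assume that the frequency of every word $B$ tends to $\nu(B)$ in $y^k$ and to $\mu(B)$ in $w^m$.

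Fix $B$ and $\tau$. Let $P_1,Q_1$ be the statistics of $y^k$, and $P_2,Q_2$ those of $w^m$. The sequence $\xi$ of $y^kw^m$ differs from the concatenation of the two separate sequences only at occurrences of $B$ that cross the junction. There are at most $\min(|B|,s)$ of these. Each changes $P$ and $Q$ by at most 1, and hence $g_{B,\tau}$ by at most 2. So ignoring them changes $J_{g_{B,\tau}}/e$ by at most $4\min(|B|,s)/s$, which is at most 4 and tends to 0.

For the concatenated sequence the least partial sum is $\min(-P_1,\,Q_1-P_1-P_2)$. With $b=\min(Q_1,P_2)$ this gives
\[
P=P_1+P_2-b,\qquad Q=Q_1+Q_2-b .
\]
Since $(P_2-b)(Q_1-b)=0$, we have $PQ=P_1Q_2+P_1Q_1+P_2Q_2-b(P_1+Q_2)$. Therefore
\begin{equation}\label{ident}
\frac1e\Bigl(\frac{PQ}{k+m}-\frac{P_1Q_1}k-\frac{P_2Q_2}m\Bigr)
=\frac{P_1}k\frac{Q_2}m-\frac{P_1Q_1}{k^2}-\frac{P_2Q_2}{m^2}-\frac{P_1}k\frac bm-\frac{Q_2}m\frac bk .
\end{equation}
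As $b\le s$, the right side lies in $[-4,1]$.

The sum of the last $j$ terms $\xi_i$ of $y^k$ is $j(\nu(B)-\tau)+o(j)$, uniformly in $k\ge j$. The sum of the first $j$ terms of $w^m$ is $j(\mu(B)-\tau)+o(j)$, uniformly in $m\ge j$. Hence
\begin{equation}\label{lims}
\frac{P_1}k\to(\tau-\nu(B))_+,\quad\frac{Q_1}k\to(\nu(B)-\tau)_+,\quad
\frac{P_2}m\to(\tau-\mu(B))_+,\quad\frac{Q_2}m\to(\mu(B)-\tau)_+ .
\end{equation}
Moreover, $Q_1$ stays bounded if $\tau>\nu(B)$, and $P_2$ stays bounded if $\tau<\mu(B)$.

By (\ref{lims}), the second and third terms on the right of (\ref{ident}) tend to 0. So does the fourth: either $\tau\le\nu(B)$ and $P_1/k\to0$, or $b\le Q_1$ is bounded. So does the fifth: either $\tau\ge\mu(B)$ and $Q_2/m\to0$, or $b\le P_2$ is bounded. Thus $|J_{g_{B,\tau}}|/e\le8$ and
\[
J_{g_{B,\tau}}(y^k,w^m)/e\to(\tau-\nu(B))_+(\mu(B)-\tau)_+ .
\]
The integral of this limit over $\tau\in[0,1]$ equals $(\mu(B)-\nu(B))_+^3/6$. Dominated convergence in $\tau$ and $B$ proves the claim.

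\begin{claim}\label{c4}
If $\mu$ is stationary ergodic with finite memory, then $\sup_nE_\mu G(z_1\dots z_n)<\infty$.
\end{claim}

{\it Proof of the claim.} We use the martingale approximation of \cite{GL}. Extend $z$ to a two-sided process, and let $\mathcal F_j$ be generated by the letters up to time $j$. Let $M\ge1$ bound the memory. The states $X_j=z_{j-M+1}\dots z_j$ form an irreducible finite Markov chain on their support; denote its transition operator by $\Pi$.

Fix $B$ and $\tau$, and put $\varepsilon=\mu(B)-\tau$. Let $\chi_i$ indicate that $B$ starts at position $i$, and write $E(\chi_i|\mathcal F_{i-1})=f(X_{i-1})$. By irreducibility, $\mathrm{Id}-\Pi$ is invertible on functions of mean zero. As $0\le f\le1$, there is a function $\psi$ with $\psi-\Pi\psi=f-\mu(B)$ and $|\psi|\le C$, where $C$ depends only on $\mu$. Then
\[
N_j=\sum_{i=1}^j\bigl(E(\chi_i|\mathcal F_j)-\mu(B)\bigr)+\psi(X_j)-\psi(X_0)
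\]
is a martingale with $N_0=0$. Put $\Gamma=|B|+2C$. Since $E(\chi_i|\mathcal F_j)=\chi_i$ for $i\le j-|B|+1$, the increments of $N$ are bounded by $\Gamma$, and
\begin{equation}\label{appr}
|T_j-\varepsilon j-N_j|\le\Gamma\qquad(0\le j\le n).
\end{equation}
For the same reason, (\ref{appr}) also holds if $T_j$ counts only occurrences contained in the first $j$ letters.

Let $\varepsilon\ge0$. Put $N^*=\max_{j\le n}|N_j|$ and $\Lambda=\max_{0\le j\le n}(-N_j-\varepsilon j)\le N^*$. By (\ref{appr}), $P\le\Gamma+\Lambda$ and $Q=P+T_n\le\varepsilon n+2(\Gamma+N^*)$. So
\[
PQ/n\le\varepsilon(\Gamma+\Lambda)+2(\Gamma+N^*)^2/n .
\]
Doob's inequality gives $E(N^*)^2\le4\Gamma^2n$. By Hoeffding's lemma, $\exp\{2\varepsilon\Gamma^{-2}(-N_j-\varepsilon j)\}$ is a supermartingale. Hence $\Pr\{\Lambda>a\}\le\exp(-2\varepsilon a/\Gamma^2)$, and $\varepsilon E\Lambda\le\Gamma^2/2$. Altogether $Eg_{B,\tau}\le20\Gamma^2$.

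Let $\varepsilon<0$. The time reversal of $\mu$ is also ergodic with memory at most $M$. Apply the construction to it and to the reversed word $B$, enlarging $C$ if necessary. This gives a martingale $N'$ with increments bounded by $\Gamma$ and $|T_n-T_{n-j}-\varepsilon j-N'_j|\le\Gamma$. Then $Q\le\Gamma+\max_j(N'_j-|\varepsilon|j)$ and $P=Q-T_n$. So the same estimate holds, with $P$ and $Q$ interchanged.

Since $\sum_Bc_B(|B|+2C)^2=\sum_{l\ge1}2^{-l}(l+2C)^2<\infty$, the claim follows.

\medskip
We now finish the proof of the theorem. As $G\ge0$, Claim~\ref{c1} shows that the code (\ref{code}) exists. Let $\mu$ be stationary ergodic, and let $\theta$ consist of its conditional probabilities of order $M$. Claim~\ref{c1} and (\ref{KT}) give, for $u=z_1\dots z_n$,
\begin{equation}\label{upper}
|\varphi(u)|\le-\log\theta(u)+\tfrac12|A|^M(|A|-1)\log n+G(u)+O_M(1).
\end{equation}
With probability 1, $-n^{-1}\log\theta(u)\to h_M(\mu)$ by the ergodic theorem, and $G(u)/n\to0$ by (\ref{lims}) and dominated convergence. Letting $M\to\infty$ and using Barron's theorem, we get $|\varphi(u)|/n\to h(\mu)$. The bound (\ref{upper}) also holds for the uniform table $\theta$, and $G(u)\le6n$. So the ratio is bounded and converges in the mean too. Thus $\varphi$ is universal.

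Claims~\ref{c2} and~\ref{c3} give (\ref{law}) with probability 1, and their bounds give convergence in the mean. Applying (\ref{law}) also to $x^t$ and $w^m$, where $\lambda(\mu,\mu)=0$, we obtain (\ref{gain}) from (\ref{delta}). If $k\ge m$, then $km/(k+m)\ge m/2$, which gives the last assertion of i). Part ii) follows by taking expectations in (\ref{upper}) and using Claim~\ref{c4}. \hfill$\square$

{\it Remark.} If ii) is not needed, $L$ can be replaced by $L_*$. Indeed, $L_*$ satisfies the Kraft inequality by (\ref{K}), differs from $L$ by $o(n)$, and obeys (\ref{tele}) and (\ref{Jth}) with $S$ in place of $S_\theta$. The length $L_*+G$, which is all that the rule (\ref{rule}) requires, can be evaluated to within one bit in polynomial time. The sum (\ref{tele}) has $O(n\log n)$ terms, only subwords $B$ of $u$ contribute to $G$, and $P$ and $Q$ are piecewise linear in $\tau$ with at most $n+1$ pieces.

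\medskip
Theorems~\ref{class} and~\ref{KL} need one more claim. It exploits the fact that an ergodic source can imitate a mixture of different sources, as in D.~Ryabko's proof that two processes cannot be consistently discriminated \cite{DR}.

\begin{claim}\label{c5}
Let $f_n(u,v)\in[0,1]$ be functions of two words whose lengths depend on $n$. Let $F_n(\mu',\mu'')$ be the mean of $f_n$ when $u$ and $v$ are generated independently by $\mu'$ and $\mu''$. Suppose that, for each $q$, every nonempty open set of stationary sources contains $\mu_1,\dots,\mu_q$ with $F_n(\mu_i,\mu_j)\to1$ for all $i\ne j$. Then $\limsup_nF_n(\mu,\mu)=1$ for a dense set of ergodic sources $\mu$.
\end{claim}

{\it Proof of the claim.} The set $O_q=\bigcup_{n\ge q}\{\mu:F_n(\mu,\mu)>1-2/q\}$ is open. Take a nonempty convex open set, and choose $\mu_1,\dots,\mu_q$ in it as in the hypothesis. Their average $\bar\mu$ lies in the same set, and $\liminf_nF_n(\bar\mu,\bar\mu)\ge1-1/q$ by bilinearity. Convex open sets form a base of the topology, so $O_q$ is dense. By the theorems of Baire and Parthasarathy, the ergodic sources in $\bigcap_qO_q$ are dense. This proves the claim.

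\medskip
{\it Proof of Theorem~\ref{class}.} The rule (\ref{rule}) minimizes $J_\varphi(y^{(i)},w^m)$. Let $w^m$ be generated by $\nu_j$. By (\ref{law}), this value is $o(s_j)$ for $i=j$. For $i\ne j$ it is at least $(\lambda(\nu_j,\nu_i)/2+o(1))s_i$. This proves i).

For ii), pass to a subsequence and renumber the classes so that $s_1/s_2\to\infty$. Fix distinct ergodic sources $\nu_2,\dots,\nu_r$. For $|u|=k_1$ and $|v|=m$, let $f_n(u,v)$ be the indicator of $J_\varphi(u,v)>\sqrt{s_1s_2}$. By (\ref{law}), $F_n(\mu',\mu'')\to1$ for any distinct ergodic $\mu'$ and $\mu''$. Every nonempty open set contains infinitely many ergodic sources. So Claim~\ref{c5} gives an ergodic $\nu_1\notin\{\nu_2,\dots,\nu_r\}$ with $\limsup_nF_n(\nu_1,\nu_1)=1$.

Let $w^m$ be generated by $\nu_1$. With probability 1, $J_\varphi(y^{(2)},w^m)=O(s_2)=o(\sqrt{s_1s_2})$. Hence the probability that class 2 is strictly preferred to class 1 has upper limit 1. \hfill$\square$

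\medskip
{\it Proof of Theorem~\ref{seq}.} Replacing $|\varphi|$ by $-\log\pi$ changes $\Delta_{t,k,m}$ by at most $4C_\varphi$, so we work with $\pi$. The conditional entropy of $m$ letters given $k$ preceding letters is at least $mh(\nu)$. Hence
\begin{equation}\label{rho}
\rho_{k,m}(\nu)\ge E\,D\bigl(\nu(\cdot|y^k)\,\|\,\pi(\cdot|y^k)\bigr)\ge0,
\end{equation}
where the distributions are on $A^m$. Universality gives $\sum_{k<N}\rho_{k,1}(\nu)=o(N)$, and $\rho_{k,m}=\sum_{0\le i<m}\rho_{k+i,1}$. So $\rho_{k,m}(\nu)\to0$ along a set of density 1. The same is true for $\mu$, and the intersection of the two sets has density 1.

i) Let $t\to\infty$ in this intersection. Since $\mu(v)\le|A|^m\nu(v)$ for $v\in A^m$ and $\nu$ is i.i.d.,
\[
-E\log\pi(w^m|y^t)\le|A|^m\bigl(m\log|A|+\rho_{t,m}(\nu)\bigr),
\]
which stays bounded. On the other hand, $\rho_{t,1}(\mu)\le\rho_{t,m}(\mu)\to0$. By (\ref{rho}) for $\mu$, it follows that $\pi(1|x^t)\to0$ in probability on the event $x_0=1$. By independence, $x_0=w_1=1$ has probability $1/9$. Thus $-E\log\pi(w^m|x^t)\ge-E\log\pi(w_1|x^t)\to\infty$, and i) follows.

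ii) Write $\rho=\rho_{k,m}(\nu)$ and $\bar\pi(v)=E\pi(v|y^k)$ for $v\in A^m$. Jensen's inequality, the convexity of $D$ and (\ref{rho}) give
\[
E\log\frac{\mu(w^m)}{\pi(w^m|y^k)}\ge D(\mu_m\|\bar\pi),\qquad D(\nu_m\|\bar\pi)\le\rho .
\]
We show that
\begin{equation}\label{low}
D(\mu_m\|\bar\pi)\ge E\min\Bigl\{\log\frac{\mu(w^m)}{\nu(w^m)},\log\frac1\rho\Bigr\}-2 .
\end{equation}
If $\rho=0$, then $\bar\pi=\nu_m$ and this is clear. Otherwise put $\gamma=\rho\mu_m+\nu_m$, a measure of mass $1+\rho$. With sums taken over its support, two applications of Jensen's inequality yield
\[
\log\sum\frac{\nu\bar\pi}\gamma\ge-D(\nu_m\|\bar\pi)+\sum\nu\log\frac\nu\gamma\ge-\rho-\log(1+\rho).
\]
So $\sum\nu\bar\pi/\gamma\ge2^{-\rho}/(1+\rho)\ge1-2\rho$. Since $\sum(\rho\mu+\nu)\bar\pi/\gamma\le1$, we get $\sum\mu\bar\pi/\gamma\le2$, and therefore $\sum\mu\log(\bar\pi/\gamma)\le1$. Thus $D(\mu_m\|\bar\pi)\ge\sum\mu\log(\mu/\gamma)-1$. Together with $\gamma\le2\max(\rho\mu,\nu)$, this gives (\ref{low}).

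Next, the hypothesis on $\mu$, used twice, gives
\[
E\log\frac{\mu(w^m)}{\pi(w^m|x^t)}\le\log\frac1c+\frac1c\sum_{u\in A^t,\,v\in A^m}\mu(uv)\Bigl(\log\frac{\mu(v|u)}{\pi(v|u)}\Bigr)_+\le\log\frac1c+\frac{\rho_{t,m}(\mu)+1}c .
\]
The last step uses (\ref{rho}) for $\mu$ and the fact that the negative terms of a divergence have total absolute value at most 1, because $a\log(a'/a)\le a'$. Subtracting this bound from (\ref{low}) proves ii), with $C=4C_\varphi+2+\log(1/c)+1/c$. \hfill$\square$

\medskip
{\it Proof of Theorem~\ref{KL}.} Put $f_n(u,v)=\Pr\{H_n(y^k,v)<H_n(u,v)\}$, where $y^k$ is generated by the uniform source $\nu$. Let $u$ and $v$ be generated independently by finite-memory sources $\mu'$ and $\mu''$ with positive transition probabilities. Apply the hypothesis twice, with an auxiliary independent sample of $\mu''$. This gives, in probability,
\[
H_n(y^k,v)-H_n(u,v)\to\bar D(\mu''\|\nu)-\bar D(\mu''\|\mu')\le\log|A|-\bar D(\mu''\|\mu').
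\]
By Claim~\ref{c5}, it suffices to find, in any nonempty open set and for any $q$, such sources $\mu_1,\dots,\mu_q$ with $\bar D(\mu_j\|\mu_i)>\log|A|$ for all $i\ne j$.

Choose $q$ distinct periodic sources in the open set. Take $M$ so large that all the distinct shifts of their sequences have distinct prefixes of length $M$. The sources then trace disjoint simple cycles $\mathcal C_1,\dots,\mathcal C_q$ in the de Bruijn graph on $A^M$. For a vertex $v$ on $\mathcal C_i$, let $a_i(v)$ be the letter that continues the cycle. For any other vertex, let it be the first letter of a shortest path to $\mathcal C_i$. The only cycle that follows $a_i$ is $\mathcal C_i$.

Let $\mu_i^\eta$ be the stationary source of memory $M$ that emits $a_i(v)$ after $v$ with probability $1-\eta$, the other letters being equally likely. As $\eta\to0$, every limit point of $\mu_i^\eta$ is stationary and follows $a_i$. Hence $\mu_i^\eta$ tends to the $i$-th periodic source, and it lies in the open set for small $\eta$.

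For $j\ne i$, the cycle $\mathcal C_j$ has an edge that does not follow $a_i$. The corresponding word of length $M+1$ has $\mu_j^\eta$-probability tending to $1/|\mathcal C_j|$. Therefore
\[
\bar D(\mu_j^\eta\|\mu_i^\eta)\ge\bigl(1/|\mathcal C_j|+o(1)\bigr)\log(1/\eta)-\log|A|\to\infty ,
\]
and a small enough $\eta$ gives the required sources. \hfill$\square$

\end{document}
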